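# Stable Sparse Approximation of White Noise: Matching Error Bounds at High Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fletcher, Rangan, Goyal and Ramchandran bounded the error of approximating white Gaussian noise in $\mathbb R^N$ by $\alpha N$ vectors from a frame of $\rho N$ vectors. The squared error per component is at least of order $\rho^{-2\theta}$, where $(1-\alpha)(1+\theta)=1$. We determine how far this bound can be raised, for large $\rho$, when the coefficients must depend stably on the signal.

Suppose that the frame vectors have unit norm and that a perturbation of size $\rho^{-s}$ moves the coefficients by at most $\rho^{-g(s)}$, where $g$ is nondecreasing, 1-Lipschitz and zero at zero. Then $1+\theta$ is replaced by $Z(\theta)$, where $Z'(s)=Z(g(s))$ and $Z(0)=1$. Up to powers of $\log\rho$, the new bound holds for every such frame, and explicit frames attain it when $N\ge(\log\rho)^3$ and sparsity is counted on average. For coefficient maps with Lipschitz constant $\rho^\ell$,
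$$Z(\theta)=1+\theta+\frac{(\theta-\ell)_+^2}{2!}+\frac{(\theta-2\ell)_+^3}{3!}+\cdots .$$
The earlier bound is thus given by the first two terms of a series.

**Keywords:** delay equation, frames, Gaussian signals, nonlinear approximation, rate–distortion, side information, sparse approximation, stability

## 1 Introduction

### 1.1 Stable Sparse Approximation with a Frame

Let $y\sim\mathcal N(0,I_N)$, and let $\Phi$ be a real $N\times M$ matrix with unit-norm columns $\varphi_i$, called atoms. Its redundancy is $\rho=M/N$. A *rule* is a square-integrable map $a:\mathbb R^N\to\mathbb R^M$. Its sparsity and error are
$$\alpha=\frac1N\mathbf E\,\#\{i:a_i(y)\ne0\},\qquad D=\frac1N\mathbf E\|y-\Phi a(y)\|^2 .$$

For rules that always use at most $\alpha N$ atoms, Theorem 1 of Fletcher *et al.* [7] gives
$$D\ge c(\alpha)\,\rho^{-2\alpha/(1-\alpha)}. \tag{1}$$
(This follows from their inequality (5). Their simplified form (9) omits the factor $2/(1-\alpha)$ in the exponent.)

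The bound allows the coefficients to vary arbitrarily with $y$. To measure their variation, take independent standard Gaussian vectors $u,z,z'$, and for $0<\sigma\le1$ put
$$y=\sqrt{1-\sigma^2}\,u+\sigma z,\qquad y'=\sqrt{1-\sigma^2}\,u+\sigma z'. \tag{2}$$
The *sensitivity* $\omega_a(\sigma)$ is defined by
$$\omega_a(\sigma)^2=\frac1{2N}\mathbf E\|a(y)-a(y')\|^2=\frac1N\mathbf E\big\|a(y)-\mathbf E[a(y)\mid u]\big\|^2 .$$
A $\Lambda$-Lipschitz rule has $\omega_a(\sigma)\le\Lambda\sigma$. The definition also applies to discontinuous rules, such as best $K$-term approximation.

This paper finds the trade-off among sparsity, error and sensitivity at high redundancy. We prove

(a) a lower bound for every unit-norm frame and every rule; and

(b) a matching construction, whose error and modulus of continuity are controlled for all inputs.

### 1.2 Connections to Denoising and to Practice

In [7], the part of the noise that a sparse approximation cannot fit is the basis for bounds on denoising error. Our lower bound shows that a stable rule leaves much more of the noise unfitted than (1) guarantees.

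Sensitivity also matters when the coefficients are themselves the output, for example as features. There one wants to know how much accuracy stability costs when the frame can be designed freely.

### 1.3 Related Work

Without a stability requirement, bounds related to (1) were obtained by Akçakaya and Tarokh [1] for complex frames and by Jeong and Kim [11]. Mulayoff and Michaeli [13] bound the necessary redundancy from above and below. Nakanishi-Ohno *et al.* [14] analyze Gaussian frames by the replica method.

Continuous parameter selection is the subject of the nonlinear widths of DeVore, Howard and Micchelli [5]. Cohen, DeVore, Petrova and Wojtaszczyk [3] impose Lipschitz bounds and compare the resulting widths with entropy numbers. Their decoders are nonlinear, and there is no frame. Yarotsky [15] shows that neural networks approximate faster when their weights may be chosen discontinuously. Overlap gaps and stability arguments also give evidence of computational barriers in random problems [8, 10]. Our frames are arbitrary, and computation is unrestricted. We know of no earlier determination of the trade-off studied here.

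Several ideas are borrowed. The lower bound starts from the device in [7] of turning a sparse approximation into a source code, and it uses a volume estimate from [2, 9]. The construction stores digits in discontinuous parameters, as does [15]. It tolerates imprecision by expanding in a base below two, as in [4].

### 1.4 Preview of Results

Take $\alpha=0.9$ and allow Lipschitz constant $\rho^\ell$. For large $\rho$ and $N\ge(\log\rho)^3$, the best error over all unit-norm frames is $\rho^{-2\theta}$ up to a power of $\log\rho$, with the following exponents.

| $\ell$ | $\to0$ | 1 | 3 | 6 | $\ge9$ |
|---|---|---|---|---|---|
| $\theta$ | 2.30 | 3.85 | 5.61 | 7.65 | 9 |

The last column is the exponent in (1). For general $\alpha$, the exponent increases from $\log\frac1{1-\alpha}$ to $\frac{\alpha}{1-\alpha}$ as $\ell$ grows. Section 3 gives the lower bound, and Section 4 gives the construction.

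## 2 Preliminary Computations

Logarithms are natural unless a base is shown. We assume $\rho\ge100$ and write
$$\eta=\frac{\log\log\rho}{\log\rho},\qquad\text{so that}\qquad \rho^\eta=\log\rho .$$

Let $W_k$ be the energy of $a$ in Hermite degree $k$. The vectors in (2) have correlation $1-\sigma^2$, so
$$N\omega_a(\sigma)^2=\sum_{k\ge1}\big(1-(1-\sigma^2)^k\big)W_k .$$
Hence $\omega_a(\sigma)$ is nondecreasing and $\omega_a(\sigma)/\sigma$ is nonincreasing. We consider stability requirements with these same two properties.

A *profile* is a nondecreasing 1-Lipschitz function $g$ on $[0,\infty)$ with $g(0)=0$. Its *modulus* is given by
$$\omega(\rho^{-s})=\rho^{-g(s)}\quad(s\ge0),\qquad \omega(x)=x\quad(x\ge1),\qquad\omega(0)=0 .$$
Thus $\omega$ is nondecreasing, $\omega(x)/x$ is nonincreasing, and $\omega(x)\ge x$. In particular, $\omega$ is subadditive.

To each profile we associate the solution $Z=Z_g$ of
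$$Z(s)=1+\int_0^sZ(g(t))\,dt. \tag{3}$$

**Lemma 1** *Equation (3) has a unique continuous solution. It satisfies $1\le Z'(s)\le Z(s)\le e^s$. If two profiles differ by at most $\delta$ on $[0,\theta]$, their solutions differ there by at most $e^{2\theta}\delta$.*

*Proof:* Since $g(t)\le t$, the Picard iterates starting from 1 increase to a solution bounded by $e^s$. This solution is increasing, so $1\le Z'=Z\circ g\le Z$. Let $\Delta(s)$ be its largest difference on $[0,s]$ from a solution for the second profile. Then $\Delta(s)\le\int_0^s(e^\theta\delta+\Delta(t))\,dt$. Grönwall's inequality gives the comparison and, with $\delta=0$, uniqueness. ∎

Termwise differentiation verifies the following cases.

| Requirement | $g(s)$ | $Z(\theta)$ |
|---|---|---|
| None | $0$ | $1+\theta$ |
| Lipschitz constant $\rho^\ell$ | $(s-\ell)_+$ | $1+\sum_{k\ge1}(\theta-(k-1)\ell)_+^k/k!$ |
| Hölder exponent $\gamma\in(0,1]$ | $\gamma s$ | $\sum_{k\ge0}\gamma^{k(k-1)/2}\,\theta^k/k!$ |
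| Lipschitz constant a power of $\log\rho$ | $s$ | $e^\theta$ |

## 3 Rate–Distortion Analysis with Side Information

### 3.1 A Bound for Every Frame

**Theorem 1** *Let $0<\theta\le\Theta$, let $A\ge0$, and let $g$ be a profile with modulus $\omega$. Consider any unit-norm frame with $\rho\ge100$ and any rule with $D\le\rho^{-2\theta}$. Suppose that*
$$\omega_a(\sigma)\le(\log\rho)^A\,\omega(\sigma)\quad\text{whenever }\rho^{-\theta}\le\sigma\le1\text{ and }\omega(\sigma)<1. \tag{4}$$
*Then*
$$\alpha\ \ge\ 1-\frac1{Z_g(\theta)}-C(A+1)\eta, \tag{5}$$
*where $C$ depends only on $\Theta$.*

*Proof:* See Appendix A.

When $g=0$, condition (4) is empty and we recover the exponent in (1). The proof is unchanged if a fixed signal $x$ is added to both vectors in (2). The bound therefore applies to the residual of a sparse denoiser at every true signal.

The idea is to give the decoder the vector $u$ in (2), which locates $y$ to accuracy $\rho^{-s}$. By stability, the decoder can then identify cheaply the atoms whose coefficients are well above $\rho^{-g(s)}$. The indices of those atoms carry almost no information about the finer details of $y$. Atoms with smaller coefficients still have informative indices, but their coefficients have fewer significant digits. Balancing these two losses at every $s$ produces (3).

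### 3.2 Rules that Approach the Original Bound

**Corollary 1** *Fix $\theta>0$ and let $\rho\to\infty$. If rules on unit-norm frames satisfy $D\le\rho^{-2\theta}$ and $\alpha\le\theta/(1+\theta)+o(1)$, then*
$$\omega_a(\rho^{-\theta})\ge\rho^{-o(1)} .$$

*Proof:* Otherwise $\omega_a(\rho^{-\theta})\le\rho^{-c}$ along a subsequence, for some $0<c\le\theta$. Since $\omega_a(\sigma)/\sigma$ is nonincreasing, (4) holds with $A=0$ and $g(s)=(s-\theta+c)_+$. Here $Z_g(\theta)\ge1+\theta+c^2/2$, which contradicts (5). ∎

So whenever a rule attains the exponent in (1), a perturbation as small as the approximation error moves its coefficients by nearly the size of the signal. This includes best $K$-term approximation in any unit-norm frame for which it attains that exponent.

## 4 Frames that Attain the Bound

### 4.1 Atoms that Carry Digits

Our atoms are standard basis vectors and normalized vectors of the form
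$$e_c+w\sum_{i\in I}\pm e_i .$$
The coefficient of such an atom fits coordinate $c$ exactly. Its signs supply one binary digit to each of about $\log_2\rho$ other coordinates. We call $c$ a *carrier*.

A digit at scale $\rho^{-s}$ changes when $y$ moves by about $\rho^{-s}$, and the atom carrying it must then be replaced. Stability therefore requires that atom's coefficient to be at most about $\rho^{-g(s)}$. To make it so small, we first supply the carrier with its own digits, down to scale $\rho^{-g(s)}$.

Informally, let $Z(\theta)$ count the coordinates involved in bringing one coordinate to accuracy $\rho^{-\theta}$. These are the coordinate itself and $Z(g(s))\,ds$ others for each scale $s$, which is (3). Every one of them except the first uses an atom.

### 4.2 Error and Sensitivity

**Theorem 2** *For each $\Theta>0$ there are $C$ and $\rho_0$ with the following property. Let $0<\theta\le\Theta$, let $g$ be a profile with modulus $\omega$, and suppose that $\rho\ge\rho_0$ and $N\ge(\log\rho)^3$. Then there are a unit-norm frame of $M=\rho N$ vectors and a continuous rule such that*
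$$\alpha\le1-\frac1{Z_g(\theta)}+C\eta$$
*and, for all $y,y'\in\mathbb R^N$,*
$$\|y-\Phi a(y)\|_\infty\le\rho^{-\theta},\qquad 
\frac{\|a(y)-a(y')\|}{\sqrt N}\le(\log\rho)^C\,\omega\!\left(\frac{\|y-y'\|}{\sqrt N}\right).$$
*Moreover, $\omega_a(\sigma)\le(\log\rho)^C\omega(\sigma)$ for $0<\sigma\le1$.*

*Proof:* See Appendix B.

**Corollary 2** *Fix $\alpha_0\in(0,1)$, a profile $g$, and a sufficiently large constant $A$. Define $\theta$ by*
$$(1-\alpha_0)Z_g(\theta)=1 .$$
*Let $D^*$ be the infimum of $D$ over unit-norm frames and rules with $\alpha\le\alpha_0$ and $\omega_a\le(\log\rho)^A\omega$ on $(0,1]$. For large $\rho$, uniformly in $N\ge(\log\rho)^3$,*
$$D^*=\rho^{-2\theta}(\log\rho)^{O(1)} .$$
*For fixed $\ell>0$, the same conclusion holds over $\rho^\ell$-Lipschitz rules with $\alpha\le\alpha_0$, with $g(s)=(s-\ell)_+$.*

*Proof:* By Lemma 1, the derivative of $1-1/Z_g(s)$ is at least $e^{-2s}$. Apply Theorem 1 at $\theta+C'\eta$ and Theorem 2 at $\theta-C'\eta$, for a large constant $C'$. In the Lipschitz case, run the construction with $\ell-C\eta$ in place of $\ell$. By Lemma 1 this changes $Z_g$ by $O(\eta)$. ∎

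### 4.3 A Fixed Number of Atoms

Theorem 2 counts atoms on average. Some such relaxation is unavoidable. By Brouwer's theorem, a continuous map within bounded distance of the identity is onto, so it cannot take all its values in finitely many proper subspaces.

The mean-square conclusions do carry over to the fixed-sparsity model of [7]. Fix $\rho$ and let $N\to\infty$. The construction acts on independent blocks of fixed size, so it uses more than $(\alpha+\eta)N$ atoms with probability tending to zero. Set the rule to zero on that event. Since $\mathbf E\|a(y)\|^4$ and $\mathbf E\|y\|^4$ are $O(N^2)$, this changes $D$ and $\omega_a$ by $o(1)$.

The frames in Theorem 2 are highly coherent. We do not claim that random frames attain the bound, or that the bound is sharp at bounded redundancy.

## A Proof of Theorem 1

We may assume $\alpha\le1$. Define
$$\nu(x)=\frac1N\mathbf E\,\#\{i:|a_i(y)|\ge x\}\quad(x>0),\qquad\nu(\infty)=0 .$$

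We use the following result [2, 9]. If $m\ge n$ and $v_1,\dots,v_m\in\mathbb R^n$ have norm at most one, then
$$\operatorname{vol}\big(\operatorname{conv}\{\pm v_1,\dots,\pm v_m\}\big)^{1/n}\le\frac{C\sqrt{\log(1+m/n)}}{n}, \tag{6}$$
where $C$ is an absolute constant.

**Lemma 2** *Suppose that $D\le\varepsilon^2$ and $0<\varepsilon\le\sigma\le1$. Let $\tau\in(0,\infty]$ satisfy $\tau\ge2\omega_a(\sigma)\sqrt{\log\rho}$. Then, with an absolute constant $C$,*
$$\int_\varepsilon^\sigma\big(1-\nu(x)\big)\frac{dx}x\le\big(\alpha-\nu(\tau)\big)\log\rho+C\log\log\frac\rho\varepsilon. \tag{7}$$

*Proof:* Generate $y$ as in (2). Let $S$ be the support of $a=a(y)$, and let $S_1=\{i:|a_i|\ge\sigma\}$. Put
$$q_i=\operatorname{sgn}(a_i)\lceil|a_i|/\varepsilon\rceil\quad(i\in S\setminus S_1),\qquad q_i=0\quad\text{otherwise}.$$
The message $W=(S,S_1,q)$ takes finitely many values, so
$$\frac N2\log(2\pi e\sigma^2)-h(y\mid u,W)=I(y;W\mid u)\le H(W\mid u). \tag{8}$$
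We bound the two entropies in turn.

*The support.* Let $\bar a=\mathbf E[a\mid u]$ and $\Pi=\{i:|\bar a_i|\ge\tau/2\}$. An index has $|a_i-\bar a_i|\ge\tau/2$ if it lies in $\Pi\setminus S$, or if it lies outside $\Pi$ and has $|a_i|\ge\tau$. The expected number of such indices is at most
$$4N\omega_a(\sigma)^2/\tau^2\le N/\log\rho .$$
Consequently $\mathbf E|\Pi|\le2N$, and $\mathbf E|S\setminus\Pi|=kN$ with $k\le\alpha-\nu(\tau)+1/\log\rho$.

Given $u$, the set $S\cap\Pi$ has entropy at most $\mathbf E|\Pi|\log2$. Subadditivity over the $M$ membership indicators gives
$$H(S\setminus\Pi)\le kN\log(e\rho/k)\le kN\log\rho+N .$$
Also $H(S_1\mid S)\le N\log2$. Therefore
$$H(S,S_1\mid u)\le N\big(\alpha-\nu(\tau)\big)\log\rho+5N. \tag{9}$$

*The small coefficients.* Code each nonzero $q_i$ with probability proportional to $1/|q_i|$ on $1\le|q_i|\le\lceil\sigma/\varepsilon\rceil$. The normalizing sum is at most $2(1+\log\lceil\sigma/\varepsilon\rceil)$, and $|q_i|\le2\max(1,|a_i|/\varepsilon)$. Hence
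$$\begin{aligned}H(q\mid S,S_1)&\le\mathbf E\sum_{i\notin S_1}\log_+\frac{|a_i|}\varepsilon+CN\log\log\frac\rho\varepsilon\\
&=N\int_\varepsilon^\sigma\big(\nu(x)-\nu(\sigma)\big)\frac{dx}x+CN\log\log\frac\rho\varepsilon .\end{aligned}\tag{10}$$

*The remaining uncertainty.* Let $V$ be the span of the atoms in $S_1$. Write $r=\dim V$ and $n=N-r$, and let $P$ and $P^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. Equip $V^\perp$ with the norm $\|\cdot\|_*$ whose unit ball is
$$\mathcal K=\operatorname{conv}\{\pm P^\perp\varphi_i,\ \pm P^\perp e_j:\ i\le M,\ j\le N\}.$$
The projection $P^\perp$ annihilates the atoms in $S_1$, so
$$\|P^\perp(y-\varepsilon\Phi q)\|_*\le\|y-\Phi a\|_1+\varepsilon|S| .$$
The right side has mean at most $2N\varepsilon$.

Given $(u,W)$, consider the probability density on $v\in\mathbb R^N$ proportional to
$$\exp\left(-\frac{\|P(v-\mathbf E[y\mid u])\|^2}{2\sigma^2}-\frac{\|P^\perp(v-\varepsilon\Phi q)\|_*}{\varepsilon}\right).$$
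At $v=y$, the two terms subtracted in the exponent have means at most $N/2$ and $2N$. The normalizing constant is
$$(2\pi\sigma^2)^{r/2}\,\varepsilon^n\,n!\operatorname{vol}(\mathcal K),$$
where $n!\operatorname{vol}(\mathcal K)=1$ if $n=0$. For $n\ge1$, concavity gives
$$\log\Big(1+\frac{M+N}n\Big)\le\frac Nn\log(2+\rho).$$
Together with (6) and $n\log(N/n)\le N$, this shows that $\log(n!\operatorname{vol}\mathcal K)\le CN\log\log\rho$.

Entropy is at most cross-entropy. Since $r\le|S_1|$ and $\sigma\ge\varepsilon$, we obtain
$$h(y\mid u,W)\le N\log\varepsilon+N\nu(\sigma)\log\frac\sigma\varepsilon+CN\log\log\rho. \tag{11}$$
Substituting (9)–(11) in (8) proves (7). ∎

*Proof of the theorem:* Put
$$\tilde g=\big(g-(A+1)\eta\big)_+,\qquad c(t)=\alpha-\nu(\rho^{-t})\ge0,\qquad F(s)=\int_s^\theta\big(1-\alpha+c(t)\big)\,dt .$$
The function $\tilde g$ is a profile.

Apply Lemma 2 with $\varepsilon=\rho^{-\theta}$ and $\sigma=\rho^{-s}$. The choice $\tau=\infty$ is always allowed. When $\tilde g(s)>0$, the choice $\tau=\rho^{-\tilde g(s)}$ is allowed by (4), because $\log\rho\ge2\sqrt{\log\rho}$. Thus, for some $\delta\le C(\Theta)\eta$,
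$$F(0)\le\alpha+\delta,\qquad F(s)\le c(\tilde g(s))+\delta\quad\text{if }s\le\theta\text{ and }\tilde g(s)>0. \tag{12}$$

Let $Z=Z_{\tilde g}$ and $w=Z\circ\tilde g=Z'$. The function $w$ is Lipschitz and nondecreasing, $w(0)=1$, and $w'=0$ almost everywhere on $\{\tilde g=0\}$. Integrate by parts, use (12), and substitute $x=\tilde g(s)$:
$$\begin{aligned}\int_0^\theta(1-\alpha+c)\,Z'&=F(0)+\int_0^\theta Fw'\\&\le\alpha+\delta w(\theta)+\int_0^{\tilde g(\theta)}c(x)Z'(x)\,dx .\end{aligned}$$
The last integral is at most $\int_0^\theta cZ'$, and $w(\theta)\le Z(\theta)$. Hence
$$(1-\alpha)(Z(\theta)-1)\le\alpha+\delta Z(\theta),$$
which rearranges to $\alpha\ge1-1/Z(\theta)-\delta$. By Lemma 1, replacing $\tilde g$ by $g$ costs at most $e^{2\Theta}(A+1)\eta$. This proves (5). ∎

## B Proof of Theorem 2

Replace $g$ beyond $\theta$ by its continuation with slope one. This can only decrease $\omega$, leaves $Z_g(\theta)$ unchanged, and makes $\omega$ continuous at zero. Below, $\rho$ is large and implied constants depend only on $\Theta$.

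### B.1 One Block

Put $\lambda=\log_2\rho$ and $\varepsilon=\rho^{-\theta}$, and define
$$n=\lceil\theta\lambda+\log_2(e\lambda)\rceil,\qquad\mu=\lambda^{-7},\qquad J=\lceil2n\log(1/\mu)\rceil,$$
$$b=\Big\lfloor\log_2\frac\rho{J+1}\Big\rfloor,\qquad q=\Big\lceil\log_2\frac{2en}\mu\Big\rceil .$$
Thus $b=\lambda-O(\log\lambda)$ and $q=O(\log\lambda)$.

For $0\le t\le n$, let
$$X_t=\lambda\Big(\frac{1+1/n}2\Big)^t,\qquad\Gamma_t=\{\mu X_t(1+1/n)^j:0\le j<J\}.$$
Then $\lambda2^{-t}\le X_t\le e\lambda2^{-t}$ and $X_n\le\varepsilon$. Every number in $[\mu X_t,X_t]$ lies in $[v,(1+1/n)v)$ for some $v\in\Gamma_t$.

Finally, let
$$p(t)=\big(\lfloor\lambda g(t/\lambda)\rfloor-q\big)_+ .$$
This function is nondecreasing, and $p(t)\le(t-q)_+<t$ for $t\ge1$.

Each coordinate of the block has a *depth*, which is the number of digits it will receive. Begin with $m=b^2$ *plain* coordinates of depth $n$. Then, for $t=n,n-1,\dots,1$:

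1. Divide the $N_t$ coordinates of depth at least $t$ into $\lceil N_t/b\rceil$ groups of size at most $b$.
2. For each group, create a new coordinate $c$ of depth $p(t)$. Call it a *carrier of level $t$*, and denote its group by $I_c$.

Since $p(t)<t$, later steps do not change $N_t$. Let $B$ be the total number of coordinates.

**Lemma 3** *We have $B=O(\lambda^2)$ and $(B-m)/B\le1-1/Z_g(\theta)+O(\eta)$.*

*Proof:* Define $z_0=1$ and $z_t=z_{t-1}+z_{p(t)}/b$. Summing over all coordinates gives
$$\sum_i\big(z_{\operatorname{depth}(i)}-1\big)=\frac1b\sum_{t=1}^nN_tz_{p(t)} .$$
The left side equals $mz_n+\sum_t\lceil N_t/b\rceil z_{p(t)}-B$. Hence
$$B\le mz_n+\sum_tz_{p(t)}\le(m+b)z_n. \tag{13}$$

Let $\zeta_t=Z_g(t/\lambda)$. Since $p(t)\le\lambda g((t-1)/\lambda)$, equation (3) gives $\zeta_t\ge\zeta_{t-1}+\zeta_{p(t)}/\lambda$. By induction,
$$z_t\le(1+1/b-1/\lambda)^t\,\zeta_t .$$
Now $n(1/b-1/\lambda)=O(\eta)$ and $n/\lambda=\theta+O(\eta)$. With $Z_g'\le Z_g$, this gives $z_n\le(1+O(\eta))Z_g(\theta)$. Substitute in (13). ∎

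For a carrier $c$ of level $t$, a value $v\in\Gamma_{p(t)}$ and signs $s\in\{\pm1\}^{I_c}$, define
$$\psi_{c,v,s}=e_c+w\sum_{i\in I_c}s_ie_i,\qquad w=\frac{X_{t-1}}{2v}\le\frac e\mu\,2^{p(t)-t}. \tag{14}$$
The block frame consists of these vectors, normalized, together with the standard basis. It has at most $B(J2^b+1)\le\rho B$ atoms.

### B.2 The Coefficients

Given $y\in\mathbb R^B$, start from $r^{(0)}=y$. For $t=1,\dots,n$, each carrier $c$ of level $t$ acts as follows, with $\operatorname{sgn}0=1$.

1. Set $\beta_c=r_c^{(p(t))}$.
2. Let $v$ be the largest point of $\Gamma_{p(t)}$ not exceeding $|\beta_c|$. If there is none, take the smallest point.
3. Set $s_i=\operatorname{sgn}(\beta_c)\operatorname{sgn}(r_i^{(t-1)})$ for $i\in I_c$, and select $\psi_c=\psi_{c,v,s}$.
4. Set $r_i^{(t)}=r_i^{(t-1)}-\beta_cws_i$ for $i\in I_c$.

Coordinates of depth less than $t$ are unchanged at level $t$. Let $a^0(y)$ assign coefficient $\beta_c\|\psi_c\|$ to each selected normalized atom, and zero to the other atoms (14).

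Call $y$ *good* if $\|y\|_\infty\le\lambda$ and
$$\operatorname{dist}\big(r_i^{(k)},\ \{0\}\cup\Gamma_k\cup-\Gamma_k\big)\ge\mu X_k\quad\text{for all }i\text{ and }0\le k\le\operatorname{depth}(i). \tag{15}$$

**Lemma 4**

*(a) A standard Gaussian $y$ is good with probability $1-O(1/\lambda)$.*

*(b) If $y$ is good, then $\|y-\sum_c\beta_c\psi_c\|_\infty\le\varepsilon$.*

*(c) If $y$ and $y'$ are good, then $\|a^0(y)-a^0(y')\|_\infty\le L_0\,\omega(\|y-y'\|_\infty)$, where $L_0=\lambda^{O(1)}$.*

*Proof:* (a) The step size $|\beta_c|w$ of a carrier is a function of $\beta_c$ alone. A carrier acts only on coordinates deeper than itself. By induction on depth, the step sizes applied to coordinate $i$ depend only on coordinates of smaller depth, and hence not on $y_i$.

Condition on all coordinates other than $y_i$. Then $r_i^{(k)}-y_i$ takes at most $2^k$ values, so $r_i^{(k)}$ has density at most $2^k$. The set excluded by (15) has length at most $2(2J+1)\mu X_k$. A union bound gives failure probability at most
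$$B(n+1)\cdot2(2J+1)\,\mu e\lambda+2Be^{-\lambda^2/2}=O(1/\lambda).$$

(b) We show by induction that $|r_i^{(t)}|\le X_t$ whenever $\operatorname{depth}(i)\ge t$. This holds at $t=0$. At level $t$, the induction hypothesis and (15) give $\mu X_{p(t)}\le|\beta_c|\le X_{p(t)}$. The step size therefore lies in $[X_{t-1}/2,X_t]$. Such a step, directed toward zero, maps $[-X_{t-1},X_{t-1}]$ into $[-X_t,X_t]$.

The vector $y-\sum_c\beta_c\psi_c$ vanishes at every carrier. At a plain coordinate it equals $r_i^{(n)}$, whose magnitude is at most $X_n\le\varepsilon$.

(c) Put $\Delta=\|y-y'\|_\infty$. Let $t$ be the first level at which the two inputs select different labels $(c,v,s)$, with $t=n+1$ if there is none. Let
$$E=\max_{k<t}\|r^{(k)}(y)-r^{(k)}(y')\|_\infty .$$
Before level $t$, both inputs undergo the same linear updates. By (14), a level $k<t$ with $p(k)=0$ adds at most $(e/\mu)2^{-k}\Delta$ to the difference in any coordinate, because there $\beta_c=y_c$. Any other level $k<t$ adds at most $(e/\mu)2^{-q}E\le E/(2n)$. Thus
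$$E\le\Delta+e\Delta/\mu+E/2,\qquad\text{so}\qquad E\le8\Delta/\mu. \tag{16}$$
In particular, the values $\beta_c$ at levels before $t$ differ by at most $8\omega(\Delta)/\mu$.

Suppose that $t\le n$. For some $k\in\{p(t),t-1\}$ and some coordinate $i$ of depth at least $k$, the two values of $r_i^{(k)}$ lie on opposite sides of a point of $\{0\}\cup\pm\Gamma_k$. By (15), $E\ge\mu2^{-t}$. By (16), $2^{-t}\le8\Delta/\mu^2$. Therefore every carrier of level at least $t$, for either input, satisfies
$$|\beta_c|\le X_{p(t)}\le e\lambda2^{q+1}\,\omega(2^{-t})\le e\lambda2^{q+1}\,\frac8{\mu^2}\,\omega(\Delta).$$
Finally, $2^q$, $1/\mu$ and the norms $\|\psi_c\|\le1+e\sqrt b/\mu$ are all $\lambda^{O(1)}$. ∎

### B.3 Extension to All Inputs

Extend $a^0$ from the good set by McShane's formula [12]:
$$\tilde a_j(y)=\inf_{y'\text{ good}}\big[a_j^0(y')+L_0\,\omega(\|y-y'\|_\infty)\big].$$
By Lemma 4(c) and subadditivity of $\omega$, this map agrees with $a^0$ on the good set and obeys the same modulus bound everywhere.

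Let $K_0=B-m$ be the number of carriers. Obtain $a^1(y)$ by soft-thresholding $\tilde a(y)$ at its $(K_0+1)$st largest magnitude, a standard device from nonlinear widths (see [6]). This operation is 2-Lipschitz in $\ell_\infty$, fixes $K_0$-sparse vectors, and always returns a $K_0$-sparse vector. Hence
$$\|a^1(y)-a^1(y')\|_1\le4BL_0\,\omega(\|y-y'\|). \tag{17}$$

Let $\Psi$ be the matrix of normalized atoms (14). Obtain the standard-basis coefficients $a^2(y)$ by soft-thresholding $y-\Psi a^1(y)$ at $\varepsilon$. The block rule $a=(a^1,a^2)$ has three properties:

- Its error is at most $\varepsilon$ in every coordinate, for every input.
- It uses at most $K_0$ atoms on good inputs, by Lemma 4(b), and at most $K_0+B$ otherwise.
- It satisfies $\|a(y)-a(y')\|\le L\,\omega(\|y-y'\|)$ with $1\le L=\lambda^{O(1)}$. This follows from (17), the bound $\|\Psi v\|\le\|v\|_1$, and $\omega(x)\ge x$.

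### B.4 Completion of the Proof

Use $\lfloor N/B\rfloor$ copies of the block. Represent each remaining coordinate exactly by its standard basis vector, and add unused atoms until there are $M$. The error bound holds in every coordinate. By Lemmas 3 and 4(a), and since $N\ge(\log\rho)^3$,
$$\alpha\le\frac{K_0}B+O(1/\lambda)+\frac BN\le1-\frac1{Z_g(\theta)}+O(\eta).$$

For every $\sigma>0$ we have $\omega(x)\le\omega(\sigma)(1+x/\sigma)$. Regard each remaining coordinate as a block of its own, so that there are at most $N$ blocks. Minkowski's inequality gives
$$\|a(y)-a(y')\|\le L\,\omega(\sigma)\Big(\sqrt N+\frac{\|y-y'\|}\sigma\Big). \tag{18}$$
Taking $\sigma=\|y-y'\|/\sqrt N$ proves the stated modulus of continuity. For the pair in (2), $\mathbf E\|y-y'\|^2=2N\sigma^2$, so (18) also gives $\omega_a(\sigma)\le2L\,\omega(\sigma)$. ∎
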